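# How Many Equality Constraints Can a Cyclic Example Contain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Hirsh (1994) showed that, for every constant k, the description logic CORECLASSIC is learnable when descriptions are acyclic and contain at most k equality constraints. We study how much of this result survives when examples may be cyclic. Throughout, subsumption is structural, hypotheses must be CORECLASSIC concepts, and the learner is given a bound on the size of the target. We show that mistake-bounded identification with one-sided error is possible in polynomial time if and only if k ≤ 3. With four equalities per example, hypotheses of exponential size are unavoidable. With five, even pac-learning is impossible unless RP = NP. Both lower bounds hold with two attributes, one primitive, and targets that contain no equality. Pac-learnability with four equalities is left open.

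**Keywords:** Pac-learning, mistake bounds, description logics, least common subsumer, intersection of automata

## 1. Introduction

### 1.1. Motivation and prior work

The description logic CORECLASSIC builds concepts from primitive classes using conjunction (**AND**), value restriction (**ALL**), and equality between chains of attributes (**SAME-AS**). Cohen and Hirsh (1994) traced the difficulty of learning it to the last construct. They proved that the full language is not pac-learnable unless RP = NP. They also proved that it is learnable, in a strong mistake-bounded model, when descriptions have acyclic concept graphs and a constant number of equalities.

These results leave the role of acyclicity unexplained. The positive result counts the paths in an example, and one cyclic equality, such as (**SAME-AS** (spouse spouse) ()), makes that count infinite. The negative result uses examples in which the number of equalities grows without bound, as does the later cryptographic result of Cohen (1998).

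It is not evident that a constant number of equalities can cause any difficulty. An example with k equalities is a tree with k extra edges. The usual reductions let an example skip over the variables that do not concern it, and they spend one extra edge on each variable skipped.

### 1.2. Contributions of the paper

We show that acyclicity cannot be dropped, and in the mistake-bounded model we find the exact number of equalities at which it becomes necessary. The table summarizes the results, for learners that know a bound on the target size and output CORECLASSIC hypotheses.

| Equalities per example, cycles allowed | Mistake-bounded, one-sided error | Pac-learnable |
|---|---|---|
| k ≤ 3 | yes (Theorem 4) | yes |
| k = 4 | no, unconditionally (Theorem 1) | open |
| k ≥ 5 | no, unconditionally | no, unless RP = NP (Theorem 2) |

Sections 2 and 3 give definitions. Section 4 derives both lower bounds from one family of examples, which behave like disks moving among pegs. Section 5 shows that the first lower bound cannot be obtained with fewer equalities. Its main step is a combinatorial theorem: the least common subsumer of any number of examples with three equalities has only polynomially many vertices within polynomial distance of its root. Section 6 discusses related work.

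## 2. Models of learnability

Following Cohen and Hirsh, we take examples to be concepts. We write G ⟹ C when C subsumes G, and in that case G is a positive example of C. Examples have size at most $n_e$. The target has size at most $n_t$, and the learner is told $n_t$.¹ A hypothesis is any CORECLASSIC concept, or the empty concept ∅. Let $\mathcal E$ be a class of examples.

**Definition.** CORECLASSIC is *pac-learnable from* $\mathcal E$ if some algorithm does the following for every target and every distribution on $\mathcal E$. Given random labeled examples, it outputs with probability at least 1 − δ a hypothesis of error at most ε. Its time and sample size are polynomial in $n_e$, $n_t$, 1/ε and 1/δ.

**Definition.** CORECLASSIC is *mb-identifiable with one-sided error from* $\mathcal E$ if some algorithm does the following for every target C and every sequence of positive examples from $\mathcal E$.

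- After each example it outputs, in time polynomial in $n_e$ and $n_t$, a hypothesis H with H ⟹ C.
- The number of *mistakes*, that is, of examples not subsumed by the preceding hypothesis, is polynomial in $n_e$ and $n_t$.

The second property implies the first, by the standard conversion of mistake bounds to pac bounds (Angluin, 1988; Littlestone, 1988).

## 3. Concept graphs with few equalities

Descriptions and well-formed concept graphs can be translated into each other in polynomial time (Cohen & Hirsh, 1994, Theorem 1), so we work with graphs.

A *concept graph* is a finite rooted directed graph in which every vertex is reachable from the root. Each vertex carries a set of primitives. Each edge carries a role, and edges leaving the same vertex carry different roles. The *size* of the graph is the number of edges plus the number of occurrences of primitives. Well-formedness confines equalities to attributes. It is automatic when all roles are attributes, and we assume it of all examples and targets.

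A graph *reads* a word w from a vertex v if some path from v is labeled w. The endpoint of that path is written v·w. If no vertex is named, the path starts at the root. A *fact* of a graph is a true statement of one of two forms:

- the words u and u′, possibly equal, are both read and lead to the same vertex;
- the word u is read and leads to a vertex carrying the primitive p.

We use the structural subsumption test of Cohen and Hirsh (1994, Theorem 2): G ⟹ H if and only if every fact of H is a fact of G.² Equivalently, some map from H to G preserves the root, the labeled edges and the primitives. The *least common subsumer* $\mathrm{LCS}(G_1,\dots,G_m)$ is the reachable part of the product graph, in which a tuple carries the primitives common to its coordinates. It is well-formed (their Theorem 4).

The *cyclomatic number* of a graph is κ = |E| − |V| + 1. It does not increase when we pass to a connected subgraph. In the translation from descriptions to graphs, each **SAME-AS** adds at most one to κ, and merging equally labeled edges never increases it. In the reverse translation, one **SAME-AS** is written for each edge outside a spanning tree. Hence the examples expressible with at most k equalities form the class

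$$\mathcal E_k=\{G:\kappa(G)\le k\}.$$

## 4. Two negative results

In this section there are two attributes, a and b, and one primitive, acc. A graph *accepts* a word w if w leads to a vertex carrying acc, that is, if the graph is a positive example of (**ALL** w acc).

### 4.1. Disks and pegs

Fix a number s ≥ 2 of *pegs* and a largest disk number K. For 1 ≤ j ≤ K, *disk j* is the following graph. Its vertices are $c_0,\dots,c_{j+1}$ and $d_1,\dots,d_{s-1}$. The root is $c_0$, which we also call $d_0$.

- The a-edges are $c_i\to c_{i+1}$ for 0 ≤ i ≤ j, and loops at $c_{j+1},d_1,\dots,d_{s-1}$.
- The b-edges are $c_j\to d_0$, $\;c_{j+1}\to d_{s-1}$, and $d_i\to d_{i-1}$ for 1 ≤ i < s.

There is one a-edge per vertex and there are s + 1 b-edges. Thus κ = s + 2, whatever the value of j.

*Example:* With two pegs, disk j is described by four equalities, where λ is the empty chain:

$$a^{j+2}=a^{j+1},\qquad a^{j+1}ba=a^{j+1}b,\qquad a^jb=\lambda,\qquad a^{j+1}bb=\lambda.\qquad\square$$

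We say that a disk is *on peg g* when the word read so far leads to $d_g$. Pegs are numbered modulo s. A *block of height t* is the word $a^tb$. For 0 ≤ g < s and 0 ≤ t ≤ K, the *move* μ(g, t) consists of s blocks, numbered from 0. Block g has height t, and the others have height K + 1.

**LEMMA 1** *Suppose that disk j is on some peg and μ(g, t) is read. If the disk is not on peg g, or if j < t, it stays on its peg. If it is on peg g and j = t, it moves to peg g + 1. If it is on peg g and j > t, it cannot read the word.*

**Proof:** For i ≥ 1, every block takes $d_i$ to $d_{i-1}$. From $d_0$, a block of height greater than j leads to $d_{s-1}$, a block of height j leads to $d_0$, and a lower block cannot be read. So each block subtracts one from the index modulo s, except for a block of height at most j read from $d_0$.

In μ(g, t), only block g can be such an exception. It is read from $d_0$ exactly when the disk starts on peg g. The total subtracted is s if there is no exception, and s − 1 if the exception has height j. ■

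For 0 ≤ t ≤ K, define the *sweep*

$$\sigma(g,t)=\mu(g,K)\,\mu(g,K-1)\cdots\mu(g,t+1).$$

By Lemma 1, every disk can read this word from every peg. It moves the disks larger than t that are on peg g to peg g + 1, and it leaves all other disks in place.

### 4.2. Four equalities force exponential hypotheses

**THEOREM 1** *CORECLASSIC is not mb-identifiable with one-sided error from $\mathcal E_4$. More precisely, every learner with one-sided error and a finite mistake bound can be forced to output a hypothesis of size $2^{\Omega(n_e)}$, with $n_t=O(n_e^3)$. This holds for two attributes, one primitive, and targets of the form (**ALL** w acc).*

**Proof:** Take s = 2 and K = m. The examples are disks 1, …, m, with acc at every vertex. They lie in $\mathcal E_4$ and have size at most 2m + 9.

We first show that every placement of the disks on the two pegs is reached by a short word. Treat j = 1, …, m in turn. When j is treated, the smaller disks are already placed, and disks j, …, m share one peg g. If disk j belongs on peg g, do nothing. Otherwise read σ(g, j − 1), which moves disks j, …, m to the other peg and leaves the smaller disks alone. Each placement z is therefore reached by a word $w_z$ of at most $m^2$ moves, and so of length at most $2m^2(m+2)$.

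Put $n_t=2m^2(m+2)+1$. Present to the learner, for as long as possible, a disk that its current hypothesis does not subsume. Every disk is a positive example of each of the $2^m$ targets (**ALL** $w_z$ acc). By one-sidedness, every hypothesis other than ∅ must accept all the words $w_z$.

Since the mistake bound is finite, some hypothesis H subsumes all the disks. If z ≠ z′, then $w_z$ and $w_{z'}$ lead to different vertices in some disk, and hence to different vertices of H. So H has at least $2^m$ vertices. ■

### 4.3. Five equalities make pac-learning hard

A third peg allows one disk to be changed while the positions of all the others are preserved.

**THEOREM 2** *Unless RP = NP, CORECLASSIC is not pac-learnable from $\mathcal E_5$. This holds for two attributes, one primitive, and targets of the form (**ALL** w acc), although the hypothesis may be any CORECLASSIC concept.*

**Proof:** Let Φ be a CNF formula with variables $x_1,\dots,x_v$ and m clauses. Take s = 3 and K = v + m. We construct v + m positive examples and one negative example.

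*The clause examples.* Clause c is represented by disk v + c, with acc at $d_1$ only. For v < t ≤ K, define

$$\mathrm{set}(t)=\sigma(1,t)\,\sigma(0,t)\;\;\mu(0,t)\;\;\sigma(2,t)\,\sigma(1,t)\;\;\sigma(0,t)\,\sigma(2,t).$$

Suppose that all disks are on pegs 0 and 1, and consider first those larger than t. The first two sweeps take them from pegs 0, 1 to pegs 1, 2 respectively, so they can read μ(0, t). The next two sweeps take them to pegs 2, 0, and the last two return them to pegs 0, 1. Disks smaller than t never move, and disk t is affected only by μ(0, t). Thus set(t) leaves disk t on peg 1 and every other disk where it was.

For 1 ≤ i ≤ v and e ∈ {0, 1}, let $W_{i,e}$ be the concatenation of the words set(v + c) over the clauses c satisfied by $x_i=e$, followed by μ(2, i − 1). This last move does not affect the disks, because peg 2 is empty. For an assignment $\bar e=(e_1,\dots,e_v)$, put

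$$W_{\bar e}=W_{v,e_v}W_{v-1,e_{v-1}}\cdots W_{1,e_1}.$$

All disks start on peg 0. So disk v + c accepts $W_{\bar e}$ if and only if $\bar e$ satisfies clause c.

*The variable examples.* The last block of $W_{i,e}$ has height i − 1, and its other blocks have height greater than v. In particular, neither of $W_{i,0}$ and $W_{i,1}$ is a proper prefix of the other. Build a graph $V_i$ in three steps.

1. Form the prefix tree of $W_{i,0}$ and $W_{i,1}$, with root $r_i$. Identify its leaves into one vertex $z_i$, which is the only vertex of $V_i$ carrying acc.
2. If i > 1, put an a-loop and a b-loop at $z_i$.
3. If i = v, the root of $V_i$ is $r_i$. Otherwise add a new a-path $c_0,\dots,c_{i+1}$, an a-loop at $c_{i+1}$, and b-edges $c_{i+1}\to c_0$ and $c_i\to r_i$. The root is then $c_0$.

These steps contribute at most 1, 2 and 2 to κ, so $V_i\in\mathcal E_5$.

For i < v, consider a word $W_{v,e_v}\cdots W_{i+1,e_{i+1}}$. Its last block has height i, and all earlier blocks are higher. It therefore leads to $r_i$ in $V_i$. Any extension of it that $V_i$ accepts must continue with $W_{i,0}$ or $W_{i,1}$. The same is true for i = v, with the empty word as prefix.

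By downward induction on i, a word accepted by all the $V_i$ begins with some $W_{\bar e}$. It also ends there, since $z_1$ has no outgoing edge. Conversely, every $V_i$ accepts every $W_{\bar e}$. We conclude:

> (∗) The words accepted by all the clause and variable examples are exactly the words $W_{\bar e}$ for which $\bar e$ satisfies Φ.

*The negative example.* This is a single vertex with an a-loop, a b-loop and no primitive. It has κ = 2.

If $\bar e$ satisfies Φ, then (**ALL** $W_{\bar e}$ acc) has polynomial size and is consistent with all the examples. Conversely, let H be any consistent hypothesis. It subsumes the positive examples, so it uses only a, b and acc. It must contain acc, since otherwise it would subsume the negative example. Hence H accepts some word. All the positive examples accept that word, and Φ is satisfiable by (∗).

We finish with the argument of Pitt and Valiant (1988). Run a pac-learner, cut off at its time bound, on the uniform distribution over these examples, with ε = 1/(v + m + 2) and δ = 1/2. Declare Φ satisfiable if the output is consistent with all the examples. This never happens when Φ is unsatisfiable. When Φ is satisfiable, it happens with probability at least 1/2. So satisfiability is in RP. ■

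## 5. A positive result

We now show that four is the smallest number for which Theorem 1 holds. Write $G|_L$ for the subgraph of G induced by the vertices at distance at most L from the root.

**THEOREM 3** *If $G_1,\dots,G_m\in\mathcal E_3$ have size at most n, then the size of $\mathrm{LCS}(G_1,\dots,G_m)|_L$ is bounded by a fixed polynomial in m, n and L, regardless of the role and primitive alphabets.*

Sections 5.1 and 5.2 treat the essential special case. Section 5.3 completes the proof, and Section 5.4 gives the learning algorithm.

### 5.1. Graphs with two forks

Let $A_1,\dots,A_m$ be finite deterministic graphs over the letters a and b. A *fork* is a vertex with two outgoing edges. For J ⊆ {1, …, m}, a *J-junction* is a tuple $(B_j)_{j\in J}$ in which each $B_j$ is a fork of $A_j$. When J contains all the indices we simply say *junction*. Words act on tuples coordinate by coordinate. A tuple that is not a junction can read at most one of the two letters.

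**PROPOSITION 1** *Suppose that each $A_j$ has at most two forks, and let L ≥ 2. From any junction, at most $(mL)^{O(1)}$ junctions are reachable by words of length at most L.*

We begin with two simplifications. A graph with only one fork has the same coordinate in every junction, so it may be discarded. We therefore assume that each $A_j$ has exactly two forks, $p_j$ and $q_j$.

Next, suppose that u·c = u′·c for a letter c and distinct vertices u, u′ of $A_j$, where u is not a fork. The c-edge is then the only edge leaving u. Identify u with u′, and identify their c-edges. The graph remains deterministic, and its forks are still the two distinct vertices $p_j,q_j$. Paths map to paths, so a reachable junction remains reachable by the same word. We repeat this until it is no longer possible. Afterwards, two distinct vertices can be merged by a letter only if they are $p_j$ and $q_j$.

Let $M_j$ be the set of words that permute the forks of $A_j$:

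$$M_j=\{w:\{p_j\cdot w,\;q_j\cdot w\}=\{p_j,q_j\}\},\qquad M_J=\bigcap_{j\in J}M_j .$$

A word of $M_j$ cannot begin with a letter that merges the forks. This gives:

> (†) If $M_j$ contains a word beginning with a and a word beginning with b, then every word acts injectively on the vertices of $A_j$ that read it.

Let $D_j$ be the graph whose vertices are the two-element sets of vertices of $A_j$, rooted at $\{p_j,q_j\}$. It has a c-edge from {u, u′} to {u·c, u′·c} when these two vertices exist and are distinct. Let $D_J$ be the product of the $D_j$ for j ∈ J. For empty J, this is one vertex with two loops.

The words leading from the root of $D_J$ back to the root are exactly those of $M_J$. Only the root can have two outgoing edges. Hence a path leaving the root is determined by its first letter until it first returns. If it does return, we call its label a *petal*. There are at most two petals, and they have different first letters. The words of $M_J$ are the products of petals, and no nonempty proper prefix of a petal lies in $M_J$.

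Finally, a *J-step* is a nonempty word that leads from some J-junction to a J-junction without visiting one in between.

**LEMMA 2** *For each J there are at most $4m^2L^2$ J-steps of length at most L.*

**Proof:** Consider the prefix tree of these steps. Let f be a nonempty word at which the tree branches. Then fa is a prefix of a step from some junction B, and fb is a prefix of a step from some junction B′.

Since B·f is not a junction, some $B_j\cdot f$ is not a fork. This vertex reads a, so it does not read b. But $B'_j\cdot f$ does read b. The two vertices therefore differ, and so $\{B_j,B'_j\}=\{p_j,q_j\}$. It follows that $D_j$ reads f but not fb. In the same way, some $D_{j'}$ reads f but not fa.

Thus f leads to a vertex of $D_{\{j,j'\}}$ with no outgoing edge. Such a word has the form $u^tw$, where w is the entire non-returning path that starts with one letter, and u is the petal that starts with the other letter. If there is no such petal, t = 0. For each pair j, j′ there are at most 2L such words of length at most L.

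So the prefix tree branches at no more than $2m^2L$ nonempty words. It has at most $2m^2L+2$ leaves, and each leaf has at most L nonempty prefixes. ■

### 5.2. Counting junctions

**Proof of Proposition 1:** We describe each reachable junction by O(log mL) bits. The idea is to scan a word backwards and record the steps that determine the final positions of some coordinates.

Let $B^0$ be the starting junction, and let $B=B^0\cdot w$ be a junction with |w| ≤ L. For any J, the word w factors into J-steps: we cut it whenever the coordinates in J form a junction.

Put $J_0=\{1,\dots,m\}$. Given $J_l$, consider the factorization of w into $J_l$-steps. If all its factors lie in $M_{J_l}$, stop and put h = l. Otherwise let $F_l$ be the last factor outside $M_{J_l}$, and put

$$J_{l+1}=\{j\in J_l: F_l\in M_j\}.$$

The sets decrease strictly, so the process stops.

*Claim 1. B is determined by $F_0,\dots,F_{h-1}$ and 2(h + 1) bits.*

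The words $F_l$ determine the sets $J_l$. Let $j\in J_l\setminus J_{l+1}$. The word $F_l$ takes some fork of $A_j$ to a fork, but it does not permute the forks. So exactly one fork occurs among $p_j\cdot F_l$ and $q_j\cdot F_l$, and coordinate j is at that fork just after the factor $F_l$.

The rest of w lies in $M_{J_l}$, so it is a product of petals of $D_{J_l}$. Each petal either fixes or exchanges $p_j$ and $q_j$. The parities of the numbers of occurrences of the two petals therefore determine $B_j$, for all $j\in J_l\setminus J_{l+1}$ at once.

For $j\in J_h$, the whole of w lies in $M_{J_h}$, and $B_j$ is determined by $B^0$ and two more parities. This proves Claim 1.

It remains to count the sequences $F_0,\dots,F_{h-1}$. Let $P_l$ be the set of petals of $D_{J_l}$ of length at most L, and let $\pi_l$ be the product of their lengths. Since $M_{J_l}\subseteq M_{J_{l+1}}$ and $|F_l|\le L$, we have

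$$P_l\subseteq P_{l+1}^{*},\qquad F_l\in P_{l+1}^{*}\setminus P_l^{*}.$$

In particular, each word of $P_l$ has a word of $P_{l+1}$ as a prefix, and $|P_l|$ never decreases. The indices 0, …, h thus fall into at most three intervals on which $|P_l|$ is constant. We call these intervals *phases*.

*Claim 2. Suppose that l and l + 1 lie in a phase with first index $l_0$, and put $r_l=\pi_l/\pi_{l+1}$. Then $r_l\ge2$. Moreover, given $P_{l_0}$, $P_{l+1}$ and an integer R ≥ 2, there are at most $R^{15}$ possibilities for $(P_l,F_l)$ with $r_l\le R$.*

The sets $P_l$ and $P_{l+1}$ have the same first letters, so some $z\in P_l$ begins with the same letter as $F_l$. Read z from the $J_l$-junction at which the step $F_l$ starts. Each letter after the first is forced until a junction is reached, and z ends at a junction. So $F_l$ is a prefix of z. It is a proper prefix, because $F_l\notin P_l^*$.

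If $P_{l+1}=\{x\}$, then $P_l=\{x^{r_l}\}$ and $F_l=x^i$ with $0<i<r_l$. Hence $r_l\ge2$, and there are at most $R^2$ possibilities.

Otherwise write $P_{l+1}=\{x,y\}$ with |x| ≤ |y|. Write $P_l=\{x',y'\}$, where x is a prefix of x′ and y is a prefix of y′. Let u be any of the three words x′, y′, $F_l$. We show first that

> (‡) neither x′ nor y′ is a proper suffix of u.

Suppose that u = u′z with u′ nonempty and $z\in P_l$. For every $j\in J_l$, the word z permutes the forks of $A_j$, and by (†) it acts injectively. So the only vertices that z takes to forks are forks. If $u=F_l$, then the step reaches a junction already after u′, which is impossible. If u is a petal, then $u'\in M_{J_l}$, which is also impossible. This proves (‡).

Now factor x′, y′ and $F_l$ over {x, y}. The factorizations are unique, because x and y have different first letters. If x′ ≠ x, then |x′| ≥ 2|x|. If x′ = x, then y′ ≠ y, and by (‡) both the first and the last factor of y′ are y, so |y′| ≥ 2|y|. In either case $r_l\ge2$.

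Suppose that $r_l\le R$. Then |x′| ≤ R|x| and |y′| ≤ R|y|. Hence |u| ≤ R|y|, and u has at most R factors y. Furthermore, u ends with at most $R^2$ consecutive factors x. There are two cases.

- If y is one of the factors of x′, then |y| ≤ R|x|, and so $|u|\le R^2|x|$.
- Otherwise $x'=x^c$ with c ≤ R, and by (‡) the word u ends with at most c factors x.

Finally, u is a prefix of one of the two words of $P_{l_0}$. Those words lie in $\{x,y\}^*$, and the factorization of u is an initial part of the factorization of one of them. So u is determined by the choice of that word, the number of factors y in u, and the number of factors x at its end. This leaves at most $2(R+1)(R^2+1)\le R^5$ possibilities for each of x′, y′ and $F_l$. Claim 2 follows.

*The count.* Consider a phase $l_0,\dots,l_1$, and suppose that the words $F_l$ with $l<l_0$ have been specified. They determine $P_{l_0}$. The words of $P_{l_1}$ are prefixes of those of $P_{l_0}$, so there are at most $L^2$ choices for $P_{l_1}$.

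The ratios $r_l$ for $l_0\le l<l_1$ are at least 2, and their product is at most $L^2$. Hence the phase has at most $2\log_2L+1$ indices. Also, the positive integers $e_l=\lceil\log_2r_l\rceil$ have sum at most $4\log_2L$, and there are at most $L^4$ sequences of positive integers with such a sum.

Fix one such sequence. Apply Claim 2 with $R=2^{e_l}$, for l running from $l_1-1$ down to $l_0$. This gives at most $\prod_l2^{15e_l}\le L^{60}$ possibilities. Altogether there are at most $L^{66}$ choices for $F_{l_0},\dots,F_{l_1-1}$.

These words determine $J_{l_1}$. Then either $l_1=h$, or by Lemma 2 the word $F_{l_1}$ is one of at most $4m^2L^2$ steps.

With at most three phases, there are at most $(5m^2L^{68})^3$ sequences $F_0,\dots,F_{h-1}$. The bits of Claim 1 contribute a further factor of $4^{h+1}\le64L^{12}$. ■

### 5.3. From three equalities to two forks

**Proof of Theorem 3:** Each vertex of the LCS has at most n outgoing edges and at most n primitives, so it suffices to count vertices.

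We first pass to two letters. Delete all edges whose roles do not occur in $G_1$, together with any vertices that become unreachable. This does not change the LCS. Encode the remaining roles, of which there are at most n, by distinct words over {a, b} of a common length ℓ = O(log n). At each vertex, replace the outgoing edges by the prefix tree of their codes, with the old endpoints as leaves.

This adds equally many vertices and edges, so κ is unchanged. Each graph now has at most N = 1 + nℓ vertices. A tuple that was within distance L of the root is now within distance L′ = max(2, ℓL).

The *core* of a graph is the subgraph induced by the vertices from which a directed cycle can be reached. A path starting outside the core is simple, and so it is determined by its starting vertex and its set of edges. Two such paths with the same endpoints differ by an element of the cycle space modulo 2, which has $2^\kappa\le8$ elements. So at most 8N paths start at any vertex outside the core. If some root lies outside its core, the LCS has at most 8N vertices, and we are done.

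Otherwise each core is connected, and each of its vertices has an outgoing edge within the core. The number of forks of the core is therefore its number of edges minus its number of vertices. This is at most κ − 1 ≤ 2.

Consider the product of the cores. Paths from its root cannot diverge before they meet a junction. Hence Proposition 1, applied to the first junction if there is one, bounds the number S of junctions within distance L′ by $(mL')^{O(1)}$. Any tuple within distance L′ is specified by the last junction on a shortest path to it (or the root, if there is none), the next letter, and the remaining length. So there are at most 2(S + 1)(L′ + 1) such tuples.

A path in the full product either stays in the product of the cores or leaves it by one of two letters. After it leaves, some coordinate is outside its core, and at most 8N continuations remain. The number of vertices within distance L′ is therefore at most 2(S + 1)(L′ + 1)(1 + 16N). ■

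### 5.4. An algorithm for learning from cyclic examples

The algorithm is Cohen and Hirsh's LCSLEARN, truncated at depth $L=n_t$. It starts with H = ∅, and on the first example x it sets $H=x|_L$. On each later example x that H does not subsume, it replaces H by $\mathrm{LCS}(H,x)|_L$.

**THEOREM 4** *CORECLASSIC is mb-identifiable with one-sided error from $\mathcal E_3$, with at most $(n_e+1)^7$ mistakes. The target may contain any number of equalities, and the alphabets are unrestricted.*

**Proof:** Let $x_1,\dots,x_T$ be the examples on which mistakes have been made so far. A tuple within distance L of the root has all its coordinates within distance L of their roots. By induction, therefore,

$$H=\mathrm{LCS}(x_1,\dots,x_T)|_L .$$

This is a rooted subgraph of the LCS, so it is well-formed and subsumes each $x_i$. The target C maps into the LCS. Since C has at most L edges, its image lies within distance L of the root. Hence H ⟹ C.

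We now bound T. For each i ≥ 2, choose a fact $\psi_i$ of the hypothesis preceding $x_i$ that fails in $x_i$. This fact holds in $x_1,\dots,x_{i-1}$. Define a subgraph $Y_i$ of $x_i$ as follows. Start with the bare root, trace the words of $\psi_T,\psi_{T-1},\dots,\psi_{i+1}$ in that order, and add each edge or primitive when it is first needed.

If i < i′, then $\psi_{i'}$ holds in $Y_i$ and fails in $Y_{i'}$. So the graphs $Y_1,\dots,Y_T$ are pairwise non-isomorphic.

All of them, however, are built by tracing initial parts of the same list. Each added edge ends either at a new vertex or at an old one. The latter happens at most three times, because κ ≤ 3. Thus $Y_i$ is determined by its total number of additions, together with the position and endpoint of at most three of them. It follows that

$$T\le(n_e+1)(n_e^2+1)^3\le(n_e+1)^7.$$

By Theorem 3 with m = T, every hypothesis has size polynomial in $n_e$ and $n_t$. Each update therefore takes polynomial time. ■

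Theorems 1 and 4 together give the exact boundary.

**COROLLARY 1** *CORECLASSIC is mb-identifiable with one-sided error from $\mathcal E_k$, in the sense of Section 2, if and only if k ≤ 3.*

## 6. Related work

### 6.1. Learning description logics

Frazier and Pitt (1996) learn CLASSIC with membership and equivalence queries. Our learners make no membership queries.

Cohen (1998) proves that learning a string from the automata that accept or reject it is cryptographically hard, and deduces hardness for CLASSIC. That result applies to every hypothesis representation, whereas ours concern CORECLASSIC hypotheses. It does not, however, bound the number of equalities in an example. Ten Cate, Funk, Jung and Lutz (2022) prove that path-shaped conjunctive queries are hard to pac-learn, using examples whose binary relation is not functional.

### 6.2. Intersections of automata

Nonemptiness of an intersection of DFAs is NP-hard already over one letter, where κ ≤ 1; see Fernau, Hoffmann and Wehar (2021) for this and other restricted cases. The common words in that reduction may be exponentially long, so it gives no hardness for a learner whose time may depend on the target size.

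Our proofs also apply to the length-bounded version of this problem for partial DFAs, with the bound written in unary. It is in P when every automaton has κ ≤ 3, by Theorem 3. It is NP-complete over two letters when κ ≤ 5, by (∗).

Several tools in Section 5 are borrowed. The identification of vertices in Section 5.1 is a restricted form of Stallings (1983) folding. Petals correspond to the blocks of marked binary morphisms, which Holub and Starosta (2020) use in their account of Karhumäki's theorem on the intersection of two 2-generated monoids. Recording a walk by the moments at which it meets an old vertex, as in Theorem 4, is familiar from Broder and Shamir (1987). Earlier work on ranks of intersections of submonoids, such as Singh and Krishna (2011), concerns the product of two automata. Theorem 3 requires a bound whose exponent does not grow with the number of factors.

## 7. Concluding remarks

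In the mistake-bounded model, the acyclicity condition of Cohen and Hirsh can be removed for examples with up to three equalities, provided that the learner knows a bound on the target size. It cannot be removed for four. With five equalities, even pac-learning with CORECLASSIC hypotheses is NP-hard.

We have not determined whether CORECLASSIC is pac-learnable from $\mathcal E_4$. Theorem 1 does not apply to a learner with two-sided error, and the reduction of Theorem 2 uses a third peg. We have also made no attempt to optimize the degree of the polynomial in Theorem 3, which is large.

## Notes

1. Giving the learner $n_t$ strengthens the negative results. For cyclic examples and one-sided error it is also necessary. Consider a-cycles of distinct prime lengths, with acc at every vertex. A learner that does not know $n_t$ must accept every word $a^t$, since each (**ALL** $a^t$ acc) is a possible target. A hypothesis that does so and subsumes all the cycles has at least as many vertices as the product of the primes.
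2. Küsters and Borgida (2001) show that model-theoretic subsumption and the LCS depend on whether attributes are total or partial. All our statements refer to the structural test, on which Cohen and Hirsh's learnability proofs also rest.
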